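\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,cite}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Augmented Synchronization of Lossy Swing Networks: Size-Independent Damping Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmented synchronization describes transient stability without reference to the post-disturbance equilibrium. We ask how much damping it requires when the lines are lossy and the answer may not depend on the size of the grid. The model is a swing network with constant voltage magnitudes and positive damping at every bus. All results concern a safe region of line angles in which the synchronizing coefficients are positive. First, we give a bus-wise condition under which every operating point in this region is small-signal stable. The required damping is of first order in the $R/X$ ratio, and for identical machines it is asymptotically sharp as that ratio tends to zero. Second, under the same condition, integral gains of second order in $R/X$ at every bus make every solution that stays in the region converge. Third, without integral action, no size-independent damping requirement that vanishes with the losses can guarantee convergence. Consider identical machines with inertia $M$, damping $D$ and total line susceptance at most $B$ per machine. For every positive bound on $R/X$ and every $D^2<2MB$, we construct a very large network with a sustained oscillation in the safe region. This includes cases in which every safe operating point is stable. The large-signal damping threshold therefore jumps at zero loss, whereas the small-signal threshold does not.
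\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{grid} that has survived a fault must still settle down. The classical direct methods certify this with a Lyapunov function centered at the post-fault equilibrium. Yang, Liu, Liu and Hill \cite{yang} observed that this equilibrium is often unknown, and that under integral control it depends on the initial state. They proposed to study \emph{augmented synchronization} instead, meaning that the bus frequencies agree and the bus voltages stop changing, and they gave three types of $\cV$-functions that certify it. Their closed-form $\cV$-functions are for lossless networks. For a lossy 9-bus system they solve a matrix inequality numerically, and they leave large grids to future work. The later compositional theory \cite{yang2} admits losses through a coupling inequality that is checked for the network at hand.

Losses change the problem in an essential way. In a lossless swing network, the energy function excludes bounded sustained oscillations for any positive damping and any number of machines \cite{bergen}. With losses there is no general energy function \cite{nara,chiang}, and an operating point with small line angles can be unstable \cite{gs2}. One would still expect a small amount of damping to overcome a small amount of loss.

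The available results support this expectation only in part. Chiang \cite{chiang} proved that an energy function exists on a compact set if the losses are small enough, but the tolerated loss depends on the network. Spectral tests such as \cite{skar} also refer to a given network. Other conditions require heavy damping, however small the losses are. The bus-wise certificate of Gholami and Sun \cite{gs1} asks for $D_i^2\ge 2M_i\sum_j a_{ij}$, where the $a_{ij}$ are the synchronizing coefficients. The large-signal arguments by singular perturbation \cite{db} and by monotonicity \cite{bm} need overdamped machines. Recent frequency-domain certificates \cite{hl,vorobev} cover much more detailed devices, but concern small signals only.

This paper asks whether there is a damping requirement that vanishes with the losses and depends neither on the equilibrium nor on the size of the grid. We work with constant voltage magnitudes and positive damping at every bus, inside a safe region of line angles. The answer is different for small and large signals.
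\begin{itemize}
\item We attach to each bus a \emph{loss index} $\Sigma_i$, computed from its own lines and of second order in $R/X$. If $D_i>\lambda M_i+\Sigma_i/\lambda$ at all buses for one $\lambda>0$, then every safe operating point is small-signal stable (Theorem \ref{th:small}). For identical machines this reads $D^2>4M\Sigma$, and the constant is asymptotically sharp for small losses. In the example of Section \ref{sec:example}, the required damping is about 18 times smaller than in \cite{gs1}.
\item Suppose in addition that every bus has the integral regulator considered in \cite{yang}, with a gain above $\Sigma_i$. Then every solution that stays in the safe region converges to augmented synchronization (Theorem \ref{th:pi}). A matrix version of the condition allows buses without regulators.
\item Without regulators the expectation is false (Theorem \ref{th:large}). For any positive loss bound and identical machines with $D^2<2MB$, some network has a periodic solution in the safe region, arbitrarily close to a synchronous state. This happens even if every safe operating point is stable. Hence the small-loss theorem of \cite{chiang} has no size-independent version, and the overdamping condition is necessary up to a factor of about two in $D^2$.
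\end{itemize}
The networks in the last result are very large, and their line strengths vary widely. They limit what a general theorem can assert, and are not meant to model an existing grid.

Section \ref{sec:problem} sets up the model and the two problems. Section \ref{sec:small} treats small signals. Sections \ref{sec:pi} and \ref{sec:fail} treat large signals with and without integral action. Section \ref{sec:example} gives a numerical illustration, and Section \ref{sec:end} concludes.

\emph{Notations}: $\ii$ is the imaginary unit, $\mathbf 1$ is the all-one vector, and $Q\succ0$ means that $Q$ is positive definite. We write $j\sim i$ if a line joins buses $i$ and $j$. A sum over $e$ counts each line once.

\section{Problem Formulation}\label{sec:problem}
\subsection{Lossy Swing Network Model}
On a finite connected graph, consider
\begin{subequations}\label{eq:model}
\begin{align}
M_i\ddot\theta_i+D_i\dot\theta_i&=P_i+\zeta_i-P_i^e(\theta),\qquad \dot\zeta_i=-K_i\dot\theta_i,\\
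P_i^e(\theta)&=\sum_{j\sim i}\big(B_{ij}\sin\theta_{ij}-G_{ij}\cos\theta_{ij}\big).
\end{align}
\end{subequations}
Here $\theta_{ij}$ is $\theta_i-\theta_j$ reduced to $(-\pi,\pi]$. The constants $B_{ij}=B_{ji}>0$ and $G_{ij}=G_{ji}\ge0$ are the series susceptance and conductance of a line, multiplied by its two voltage magnitudes. Thus $G_{ij}/B_{ij}$ is its $R/X$ ratio. The set points $P_i$ are arbitrary and include the constant part of the losses.

We assume $M_i\ge0$, $D_i>0$ and $K_i\ge0$. A bus with $M_i=0$ is a frequency-dependent load as in \cite{bergen}. A bus with $K_i>0$ has a PI regulator, whose proportional gain is included in $D_i$. The quantities $\zeta_i+K_i\theta_i$ are conserved, so the final equilibrium depends on the initial state.

\subsection{Safe Region and Loss Index}
Given angle limits $0<\vartheta_{ij}=\vartheta_{ji}<\pi/2$, the \emph{safe region} is
\[
\cS:=\{\theta:\ |\theta_{ij}|\le\vartheta_{ij}\text{ on every line}\}.
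\]
\begin{assumption}\label{as:1}
On every line, $G_{ij}\tan\vartheta_{ij}<B_{ij}$.
\end{assumption}
This assumption is in force throughout. It says that the synchronizing coefficients
\[
a_{ij}(\theta):=B_{ij}\cos\theta_{ij}+G_{ij}\sin\theta_{ij}
\]
are positive on $\cS$. The Jacobian $A(\theta)$ of $P^e$ acts by $(Av)_i=\sum_{j\sim i}a_{ij}(v_i-v_j)$. It is not symmetric when a lossy line is loaded.

\begin{definition}
The \emph{loss index} of bus $i$ is
\begin{equation}\label{eq:index}
\Sigma_i:=\frac12\sum_{j\sim i}\sigma_{ij},\qquad
\sigma_{ij}:=\frac{G_{ij}^2\sin^2\vartheta_{ij}}{\sqrt{B_{ij}^2\cos^2\vartheta_{ij}-G_{ij}^2\sin^2\vartheta_{ij}}}.
\end{equation}
\end{definition}
The expression for $\sigma_{ij}$ increases with the angle. Therefore
\begin{equation}\label{eq:sigma}
\frac{(a_{ij}-a_{ji})^2}{4\sqrt{a_{ij}a_{ji}}}\le\sigma_{ij}\qquad\text{on }\cS.
\end{equation}

\subsection{Problem Statement}
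Since the voltage magnitudes are constant, convergence to augmented synchronization in the sense of \cite{yang} means that $\dot\theta(t)\to\omega_s\mathbf 1$ for some constant $\omega_s$. A \emph{synchronous state} is a solution with $\dot\theta\equiv\omega_s\mathbf 1$. Every $\theta\in\cS$ is an equilibrium for suitable set points. We call it \emph{small-signal stable} if
\begin{equation}\label{eq:char}
\det\big(\operatorname{diag}(M_is^2+D_is+K_i)+A(\theta)\big)
\end{equation}
has no zero with $\operatorname{Re}s\ge0$, apart from a simple zero at the origin when all $K_i$ vanish. That zero corresponds to a common shift of the angles.

The following two properties of a network make no reference to a particular equilibrium.

\emph{Property S:} Every $\theta\in\cS$ is small-signal stable.

\emph{Property L:} For all set points, every solution that stays in $\cS$ for $t\ge0$ converges to augmented synchronization.

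Lossless networks have both properties, by the energy function and LaSalle's principle.

\begin{problem}\label{pb:1}
How much damping guarantees Property S, whatever the size and topology of the network?
\end{problem}
\begin{problem}\label{pb:2}
Does the same amount guarantee Property L?
\end{problem}

\section{Why Safe Operating Points Are Stable}\label{sec:small}
This section answers Problem \ref{pb:1}. The smallest nonzero eigenvalue of a large network can be arbitrarily close to zero, so ordinary perturbation theory gives no uniform bound. We instead average the eigenvalue equation with weights adapted to the eigenvector.

\subsection{A Spectral Inequality}
\begin{lemma}\label{le:spec}
Let $\theta\in\cS$. Suppose that a complex vector $v\neq0$ and complex numbers $\mu_i$ satisfy $(A(\theta)v)_i=\mu_iv_i$ for all $i$. Then there is a probability vector $\pi$ such that $\mu_\pi:=\sum_i\pi_i\mu_i$ and $\Sigma_\pi:=\sum_i\pi_i\Sigma_i$ satisfy
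\[
\operatorname{Re}\mu_\pi\ge0,\qquad(\operatorname{Im}\mu_\pi)^2\le4\Sigma_\pi\operatorname{Re}\mu_\pi .
\]
\end{lemma}
\begin{proof}
Take a connected component $\mathcal C$ of the subgraph on $\{i:v_i\ne0\}$, and write $v_i=r_ie^{\ii\phi_i}$ there. Let $\pi$ be the stationary distribution of the irreducible Markov chain on $\mathcal C$ with rates $a_{ij}r_j/r_i$, extended by zero. All sums below are over lines within $\mathcal C$. Put $f_{ij}:=\pi_ia_{ij}r_j/r_i$. Stationarity means that
\begin{equation}\label{eq:stat}
\sum_{i,j}f_{ij}(g_j-g_i)=0\quad\text{for every real vector }g.
\end{equation}
Orient each line $e=(i,j)$ so that $f_{ij}\ge f_{ji}$. Set $T_e=f_{ij}+f_{ji}$, $J_e=f_{ij}-f_{ji}$ and $\phi_e=\phi_j-\phi_i$.

Divide the $i$th equation by $v_i$ and average with $\pi$. Lines that leave $\mathcal C$ contribute nonnegative real terms. Using $r_i/r_j\ge1+\log r_i-\log r_j$ and \eqref{eq:stat}, we get
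\[
\operatorname{Re}\mu_\pi\ge\sum_{i,j}f_{ij}\Big(\frac{r_i}{r_j}-\cos(\phi_j-\phi_i)\Big)
\ge\sum_eT_e(1-\cos\phi_e)\ge\frac12\sum_eT_e\sin^2\phi_e .
\]
Also $\operatorname{Im}\mu_\pi=-\sum_eJ_e\sin\phi_e$. By the Cauchy--Schwarz inequality, it remains to prove $\sum_eJ_e^2/T_e\le2\Sigma_\pi$.

Let $\tau_e=\frac12\log(f_{ij}/f_{ji})\ge0$ and $h_e=\frac12\log(a_{ij}/a_{ji})$. Then $\tau_e-h_e=g_j-g_i$ with $g=\log r-\frac12\log\pi$. Hence \eqref{eq:stat} gives $\sum_eJ_e\tau_e=\sum_eJ_eh_e$. Since $J_e/T_e=\tanh\tau_e\le\tau_e$,
\[
\sum_e\frac{J_e^2}{T_e}\le\sum_eJ_e\tau_e=\sum_eJ_e(2h_e-\tau_e)
=\sum_e2\sqrt{f_{ij}f_{ji}}\,(2h_e-\tau_e)\sinh\tau_e .
\]
For $\tau\ge0$ we have $(2h-\tau)\sinh\tau\le\sinh^2h$. This is clear if $\tau>2h$. Otherwise the left side is at most $\sinh(2h-\tau)\sinh\tau=\sinh^2h-\sinh^2(h-\tau)$. Finally,
\[
2\sqrt{f_{ij}f_{ji}}\le(\pi_i+\pi_j)\sqrt{a_{ij}a_{ji}},\qquad
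\sinh^2h_e=\frac{(a_{ij}-a_{ji})^2}{4a_{ij}a_{ji}} .
\]
By \eqref{eq:sigma}, the sum is at most $\sum_e(\pi_i+\pi_j)\sigma_{ij}\le2\Sigma_\pi$.
\end{proof}

\begin{remark}
The change of rates is a Doob transform. The identity $\sum J_e\tau_e=\sum J_eh_e$ is the standard formula for entropy production \cite{schn}. Spectral bounds for Markov generators in terms of their departure from detailed balance were conjectured in \cite{us}, and a bound of this kind is proved in \cite{oik}. The features needed here are that $\mu_i$ may vary with the bus and that the bound involves only local indices.
\end{remark}

\subsection{The Damping Condition}
\begin{theorem}\label{th:small}
Suppose that there is $\lambda>0$ such that
\begin{equation}\label{eq:cond}
D_i>\lambda M_i+\Sigma_i/\lambda\qquad\text{for every bus }i.
\end{equation}
Then the network has Property S, for any gains $K_i\ge0$.
\end{theorem}
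\begin{proof}
Let $s=\alpha+\ii\nu$ be a zero of \eqref{eq:char} with $\alpha\ge0$. Apply Lemma \ref{le:spec} with $\mu_i=-(M_is^2+D_is+K_i)$, and let the subscript $\pi$ denote averages. Then
\[
0\le\operatorname{Re}\mu_\pi\le M_\pi\nu^2-D_\pi\alpha,\qquad|\operatorname{Im}\mu_\pi|\ge D_\pi|\nu| .
\]
Hence $D_\pi^2\nu^2\le4\Sigma_\pi M_\pi\nu^2$. Averaging \eqref{eq:cond} gives $D_\pi>2\sqrt{M_\pi\Sigma_\pi}$. So $\nu=0$, and then $\alpha=0$.

If some $K_i$ is positive, the matrix in \eqref{eq:char} at $s=0$ is irreducibly diagonally dominant, hence nonsingular. If all $K_i$ vanish, the derivative of \eqref{eq:char} at zero is the sum of the principal cofactors of $A$, weighted by the $D_i$. It is positive by the matrix-tree theorem.
\end{proof}

\subsection{Sharpness}
Fix $M,D,B,\varepsilon>0$ and $0<\vartheta<\pi/2$ with $\rho:=\varepsilon\tan\vartheta<1$. Let $\cN$ be the class of all networks \eqref{eq:model} with
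\[
M_i=M,\quad D_i=D,\quad K_i=0,\quad\vartheta_{ij}=\vartheta,\quad
\sum_{j\sim i}B_{ij}\le B,\quad G_{ij}\le\varepsilon B_{ij}.
\]
In this class
\[
\Sigma_i\le\Sigma:=\frac{B\varepsilon^2\sin^2\vartheta}{2\cos\vartheta\sqrt{1-\rho^2}} .
\]
\begin{proposition}\label{pr:sharp}
If $D^2>4M\Sigma$, every network in $\cN$ has Property S. If $D^2<4M\Sigma\sqrt{1-\rho^2}$, some network in $\cN$ does not.
\end{proposition}
\begin{proof}
For the first claim take $\lambda=D/(2M)$. For the second, take a ring of $n$ buses with $B_{ij}=B/2$ and $G_{ij}=\varepsilon B/2$. Give every line the same angle $\vartheta_n$, the largest multiple of $2\pi/n$ not exceeding $\vartheta$. Then $A$ has the eigenvalue
\[
\mu=B\cos\vartheta_n\big(1-\cos(2\pi/n)\big)+\ii\varepsilon B\sin\vartheta_n\sin(2\pi/n).
\]
The polynomial $Ms^2+Ds+\mu$ has a root in the open right half-plane if $D^2<M(\operatorname{Im}\mu)^2/\operatorname{Re}\mu$. As $n\to\infty$, the right side tends to $4M\Sigma\sqrt{1-\rho^2}$.
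\end{proof}

\section{When Augmented Synchronization Holds}\label{sec:pi}
With a small amount of integral action, the answer to Problem \ref{pb:2} is positive. Let $L_0$ be the symmetric Laplacian with weights $B_{ij}\cos\vartheta_{ij}$.

\begin{theorem}\label{th:pi}
Suppose that for some $\lambda>0$ and $0<\eta\le1$,
\[
\epsilon_i:=D_i-\lambda M_i-\frac{\Sigma_i}{\eta\lambda}>0\ \text{ for all }i,\qquad
Q:=(1-\eta)L_0+\operatorname{diag}\Big(K_i-\frac{\Sigma_i}{\eta}\Big)\succ0 .
\]
Then every solution that stays in $\cS$ converges exponentially to an equilibrium. In particular, \eqref{eq:cond} and $K_i>\Sigma_i$ for all $i$ imply Property L.
\end{theorem}
\begin{proof}
Orient the lines. Along the given solution, the angle of line $e=(i,j)$ is $x_e=\theta_i-\theta_j-2\pi n_e$ with a fixed integer $n_e$. Let $f_e(x)=B_{ij}\sin x$ and $g_e(x)=-G_{ij}\cos x$ for $|x|\le\vartheta_{ij}$. Extend both by their tangent lines outside this interval, which does not affect the solution. By \eqref{eq:index}, $f_e'\ge B_{ij}\cos\vartheta_{ij}$ and $(g_e')^2\le\sigma_{ij}f_e'$ everywhere.

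Take two angle vectors with difference $\xi$, and let $\Delta$ denote differences between them. Put $E:=\sum_e\Delta f_e\Delta x_e\ge\xi^TL_0\xi$. For every vector $v$,
\[
v^T\Delta P^e=\sum_e(v_i-v_j)\Delta f_e+\sum_e(v_i+v_j)\Delta g_e .
\]
The Cauchy--Schwarz inequality gives $(\Delta g_e)^2\le\sigma_{ij}\Delta f_e\Delta x_e$. Therefore
\begin{equation}\label{eq:loss}
\Big|\sum_e(v_i+v_j)\Delta g_e\Big|\le\eta E+\sum_e\frac{\sigma_{ij}}{4\eta}(v_i+v_j)^2\le\eta E+\frac1\eta\sum_i\Sigma_iv_i^2 .
\end{equation}
Taking $v=\xi$ gives $\sum_iK_i\xi_i^2+\xi^T\Delta P^e\ge\xi^TQ\xi$. So the continuous map $\theta\mapsto(K_i\theta_i+P_i^e(\theta))_i$ is strongly monotone, hence onto. The extended system thus has an equilibrium $\theta^*$ with the same values of $\zeta_i+K_i\theta_i$ as the given solution.

Now let $\xi=\theta-\theta^*$ and define
\[
\cV:=\sum_e\int_{x_e^*}^{x_e}\big(f_e(x)-f_e(x_e^*)\big)dx
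+\frac12\sum_i\Big[M_i(\dot\xi_i+\lambda\xi_i)^2+\Big(\lambda\epsilon_i+K_i-\frac{\Sigma_i}{\eta}\Big)\xi_i^2\Big].
\]
Multiply $M_i\ddot\xi_i+D_i\dot\xi_i+K_i\xi_i+\Delta P_i^e=0$ by $\dot\xi_i+\lambda\xi_i$ and sum over $i$. Applying \eqref{eq:loss} with $v=\xi+\dot\xi/\lambda$ yields
\[
\dot\cV\le-\sum_i\epsilon_i\dot\xi_i^2-\lambda\,\xi^TQ\xi .
\]
Moreover, for some constant $C$,
\[
\xi^TQ\xi+\sum_iM_i(\dot\xi_i+\lambda\xi_i)^2\le2\cV\le C\sum_i(\xi_i^2+\dot\xi_i^2).
\]
Hence $\cV$ and $\xi$ decay exponentially, and so does $\dot\xi_i$ when $M_i>0$. When $M_i=0$, the decay of $\dot\xi_i$ follows from \eqref{eq:model}. The last claim is the case $\eta=1$.
\end{proof}

\begin{remark}
Energy functions with cross terms are a standard tool; see, for example, \cite{vu}. The equilibrium $\theta^*$ appears only in the proof, and the hypotheses can be checked without it. For constant voltages, the theorem extends the single-machine PI example of \cite{yang} to lossy networks of any size, within the safe region. It does not assert that $\cS$ is invariant.
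\end{remark}

\section{When Augmented Synchronization Fails}\label{sec:fail}
\subsection{The Large-Signal Threshold}
We return to the class $\cN$, which has no integral action.

\begin{theorem}\label{th:large}
Let $\varepsilon>0$, $0<\vartheta<\pi/2$ and $\varepsilon\tan\vartheta<1$.
\begin{enumerate}
\item If $D^2\ge4MB\sqrt{1+\varepsilon^2}$, every network in $\cN$ has Property L.
\item If $D^2<2MB$, then for every $\delta>0$ there are a network in $\cN$ and set points for which $\cS$ contains both a synchronous state and a periodic solution whose frequencies do not synchronize. The line angles and frequencies of these two solutions differ by less than $\delta$ at all times.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:gap}
If $4M\Sigma<D^2<2MB$, some network in $\cN$ has Property S but not Property L. For fixed $M,D,B,\vartheta$ with $D^2<2MB$, this holds for all sufficiently small $\varepsilon>0$.
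\end{corollary}
\begin{proof}
Combine Proposition \ref{pr:sharp} and Theorem \ref{th:large}, noting that $\Sigma\to0$ as $\varepsilon\to0$.
\end{proof}

A function that is nonincreasing along solutions is constant on a periodic orbit. So no energy function, and no $\cV$-function of the three types in \cite{yang}, certifies synchronization on a region containing this orbit.

Part 1) is the known overdamping argument \cite{bm}, included for comparison.
\begin{proof}[Proof of part 1)]
Put $\omega_i=\dot\theta_i$ and $\psi_i=\omega_i+(2M/D)\dot\omega_i$. Differentiating \eqref{eq:model} gives
\[
\dot\omega_i=\frac{D}{2M}(\psi_i-\omega_i),\qquad
\frac D2\dot\psi_i=\Big(\frac{D^2}{4M}-\sum_{j\sim i}a_{ij}\Big)(\omega_i-\psi_i)+\sum_{j\sim i}a_{ij}(\omega_j-\psi_i).
\]
Since $\sum_ja_{ij}\le B\sqrt{1+\varepsilon^2}$, this is a consensus system with bounded nonnegative weights. On a fixed strongly connected graph the weights are bounded away from zero. All variables of such a system converge to a common constant \cite{moreau}.
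\end{proof}

The rest of this section proves part 2). A chain of successively smaller underdamped machines amplifies fast oscillations. A chain with loaded lossy lines can carry a slow oscillation from small machines back to large ones, with little attenuation per line. Under the condition of Theorem \ref{th:small}, these two effects cannot close an unstable loop at any single frequency. We close the loop across frequencies. A slow tone generates harmonics, the amplifier selects two adjacent ones, and their beat regenerates the slow tone. Linear amplification combined with weak nonlinear feedback is also a known mechanism in shear flows \cite{tref}.

\subsection{Periodic Signals on a Chain}
A \emph{signal} is a real zero-mean function $\xi(t)=\sum_{m\ne0}\hat\xi(m)e^{\ii m\nu t}$. Equations between signals are read modulo constants, because the set points will absorb the means. The operator $\cL=M\partial_t^2+D\partial_t$ multiplies $\hat\xi(m)$ by $d_m=d(m\nu)$, where $d(\omega)=-M\omega^2+\ii D\omega$.

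Write $\theta=\theta^*+\xi$ with $\theta^*$ constant. A line then contributes to the right side of \eqref{eq:model} at bus $i$ a constant plus $a_{ij}(\theta^*)F_\tau(\xi_j-\xi_i)$, where
\[
F_\tau(x)=\sin x+\tau(\cos x-1),\qquad
\tau=\frac{G_{ij}\cos\theta_{ij}^*-B_{ij}\sin\theta^*_{ij}}{a_{ij}(\theta^*)} .
\]
If $\theta^*_{ij}=0$, then $\tau=G_{ij}/B_{ij}$.

The frequency $\nu$ and an integer $J$ will be fixed below. Put $\langle m\rangle=\min(|m|,J)$ and
\[
\|\xi\|_\varrho:=\sum_m|\hat\xi(m)|\varrho^{-\langle m\rangle}\quad(0<\varrho\le1),\qquad\|\xi\|:=\|\xi\|_1 .
\]
These norms are submultiplicative, since $\langle\cdot\rangle$ is subadditive. If $F$ is entire, $\|\xi\|_\varrho\le1$ and $1\le m<J$, then
\begin{equation}\label{eq:rule}
\widehat{F(\xi)}(m)=[z^m]\,F\Big(\sum_{l\ge1}\hat\xi(l)z^l\Big)+O(\varrho^{m+1}),
\end{equation}
where $[z^m]$ extracts a Taylor coefficient. Indeed, each omitted product of Fourier coefficients has a negative index, so its positive indices add up to at least $m+1$.

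For $p>q>0$, a \emph{$(p,q)$-chain} of length $I$ with input $\xi_0$ and forcing $e_k$ is the system
\begin{equation}\label{eq:chain}
\cL\xi_k=pF(\xi_{k-1}-\xi_k)+qF(\xi_{k+1}-\xi_k)+e_k\quad(1\le k\le I),\qquad\xi_{I+1}:=\xi_I .
\end{equation}
Each occurrence of $F$ is some $F_\tau$, with $\tau$ in a fixed finite set.

Let $H(\omega)$ and $\tilde H(\omega)$ be the roots of $qz^2-(p+q+d(\omega))z+p$. At $\omega=0$ they are $1$ and $p/q$. For $\omega\ne0$ their product is positive and their sum is not real, so their moduli differ. We order them by $|H|<\sqrt{p/q}<|\tilde H|$. The function $\Lambda:=\log|H|$ is even and real analytic, and it tends to $-\infty$. Expanding $qH+p/H-p-q=d$ at $H=1$ gives
\begin{equation}\label{eq:exp}
\Lambda(\omega)=\frac{2M(p-q)^2-D^2(p+q)}{2(p-q)^3}\,\omega^2+O(\omega^4).
\end{equation}
We write $H_m=H(m\nu)$ and $\tilde H_m=\tilde H(m\nu)$.

\begin{lemma}\label{le:green}
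Replace $F$ in \eqref{eq:chain} by the identity. For large $I$, each harmonic $m\ne0$ has the unique solution
\[
\hat\xi_k=\frac{\chi_k}{\chi_0}\hat\xi_0+\sum_{l=1}^I\cG_{kl}\hat e_l,\qquad
\chi_k=H_m^k\Big(1+c_m\big(H_m/\tilde H_m\big)^{I-k}\Big),\quad c_m=\frac{1-H_m}{\tilde H_m-1}\ne-1 .
\]
If $|H_m|\le\gamma\le|\tilde H_m|$, then $|\chi_k/\chi_0|\le C|H_m|^k$ and $|\cG_{kl}|\le C\gamma^{k-l}$, with $C$ independent of $m,I,k,l,\gamma$.
\end{lemma}
\begin{proof}
The sequences $\tilde H_m^k-H_m^k$ and $\chi_k$ solve the homogeneous recurrence. The first vanishes at $k=0$, and the second satisfies the end condition. Hence
\[
\cG_{kl}=\frac{\big(\tilde H_m^{\min(k,l)}-H_m^{\min(k,l)}\big)\chi_{\max(k,l)}}{q(\tilde H_m-H_m)\chi_0\,(H_m\tilde H_m)^l}.
\]
Since $H_m\to0$ as $|m|\to\infty$, the $c_m$ are bounded and $\sup_m|H_m/\tilde H_m|<1$. So $\chi_0\to1$ uniformly in $m$ as $I\to\infty$. This gives uniqueness and the first bound. It also gives $|\cG_{kl}|\le C|H_m|^{k-l}$ for $l\le k$, and $|\cG_{kl}|\le C|\tilde H_m|^{k-l}$ for $l\ge k$.
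\end{proof}

\subsection{Choice of Parameters}
\subsubsection{The return chain}
Put $\vartheta_0=\vartheta/2$ and
\[
R=\frac{1+\varepsilon\tan\vartheta_0}{1-\varepsilon\tan\vartheta_0}>1 .
\]
Choose $p/q=R^{1/4}$, with $p$ so small that
\[
2M(p-q)^2<D^2(p+q),\qquad p+q<B(\cos\vartheta_0-\varepsilon\sin\vartheta_0).
\]
This chain has odd length $L$. The first half of its $L-1$ inner lines have $G_{ij}/B_{ij}=\varepsilon$ and $\theta_k^*-\theta_{k-1}^*=\vartheta_0$. The second half are lossless, with $\theta_k^*-\theta_{k-1}^*=-\vartheta_0$. The input line is lossless and has angle zero. These data determine the functions $F$. We mark the quantities of this chain by $r$.

A root $e^{\ii\phi}$ on the unit circle would give $M\omega^2=(p+q)(1-\cos\phi)$ and $D^2\omega^2\le2(p-q)^2(1-\cos\phi)$. This is impossible for $\omega\ne0$. Hence $\Lambda_r(\omega)<0$ for all $\omega\ne0$.

\subsubsection{The amplifier}
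Because $D^2<2MB$, we can choose $p_a>q_a>0$ with
\[
p_a+q_a<B,\qquad2M(p_a-q_a)^2>D^2(p_a+q_a).
\]
This chain has length $N$. Its lines are lossless with angle zero, so $F=\sin$. We mark its quantities by $a$ and put $\Gamma=\sqrt{p_a/q_a}$.

By \eqref{eq:exp}, the maximum of $\Lambda_a$ lies strictly between $0$ and $\log\Gamma$. Let $\omega_*$ be its smallest positive maximizer. By analyticity, $\Lambda_a''<0$ on an interval immediately to the left of $\omega_*$. Choose $\omega_0$ in that interval, close to $\omega_*$. The tangent at $\omega_0$ is then nearly horizontal and has positive slope. It lies strictly above the graph on $[0,\infty)\setminus\{\omega_0\}$, and it takes values in $(0,\log\Gamma)$ on $[0,3\omega_*]$.

\subsubsection{The frequency}
For small $\nu$, put $m_0=\lfloor\omega_0/\nu\rfloor$ and $J=\lceil2\omega_*/\nu\rceil$. Then $m_0\ge2$ and $m_0+1<J$. Write the line through the graph of $\Lambda_a$ at $m_0\nu$ and $(m_0+1)\nu$ as $\log\kappa+(\omega/\nu)\log b$. It tends to the tangent as $\nu\to0$. So $\kappa,b>1$, and $\log b$ is of exact order $\nu$. Outside $[m_0\nu,(m_0+1)\nu]$ it lies strictly above the graph on $[0,\infty)$, by concavity near $\omega_0$ and by convergence elsewhere.

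Put $\gamma_m=\kappa b^{\langle m\rangle}$ and $h=|H_1^r|<1$. For small $\nu$ there is $\alpha\in(0,1)$ such that
\begin{subequations}\label{eq:gap}
\begin{align}
&\gamma_m<\Gamma,\qquad|H_m^a|=\gamma_m\text{ if }|m|\in\{m_0,m_0+1\},\qquad|H_m^a|\le\alpha\gamma_m\text{ otherwise},\label{eq:gapa}\\
&|H_m^r|\le\alpha h^{\langle m\rangle}\qquad(|m|\ge2).\label{eq:gapr}
\end{align}
\end{subequations}
Since $H_m\to0$, it suffices to check the strict inequalities with $\alpha=1$. For \eqref{eq:gapa} they follow from the preceding paragraph, noting that $\log\gamma_J>\max\Lambda_a$. For \eqref{eq:gapr}, the expansion \eqref{eq:exp} gives $\omega_1>0$ such that $\Lambda_r(m\nu)<|m|\Lambda_r(\nu)$ for $2\le|m|\le\omega_1/\nu$. For larger $|m|$, the value $\Lambda_r(m\nu)$ is below a fixed negative constant, while $J\Lambda_r(\nu)=O(\nu)$.

Because $\log(1/h)=O(\nu^2)$, we can fix $\nu$ so small that also
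\begin{equation}\label{eq:budget}
\frac{\log b}{\log(1/h)}>\frac{200\log\Gamma}{\log R},\qquad\arg(B/2+d_1)<\frac\pi8 .
\end{equation}
From now on only $N$ varies, and $N\to\infty$. Let $L$ be the smallest positive odd integer with $N^{-8}h^Lb^N\le1$. Then
\begin{equation}\label{eq:L}
\frac LN\to\frac{\log b}{\log(1/h)},\qquad
\Xi:=N^{-8}(H_1^r)^Lb^N\ \text{ satisfies }\ h^2<|\Xi|\le1 .
\end{equation}

\subsection{One Round Trip}
Feed a signal $x$ into the return chain, and call its signals $r_1,\dots,r_L$. Continue with
\begin{subequations}\label{eq:loop}
\begin{align}
\cL w&=e,\qquad\cL y=g_1\sin(r_L-y)+g_2\sin(w-y)+e,\label{eq:div}\\
\cL u_0&=N^{-2}\kappa^{-N}F_\varepsilon(y-u_0)+e,\label{eq:tap1}\\
u_1,&\dots,u_N:\ \text{the amplifier with input }u_0,\\
\cL v_0&=N^{-4}F_\varepsilon(u_N-v_0)+e,\label{eq:tap2}\\
\cL v_k&=g\sin(v_{k-1}-v_k)+e\qquad(1\le k\le8).\label{eq:shift}
\end{align}
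\end{subequations}
Every equation, including those of the two chains, has its own forcing $e$. The forcings will account for the small reaction forces that these equations omit.

\begin{lemma}\label{le:trip}
There are $g_1,g_2\in(0,B/3)$ and complex numbers $Z_N$, bounded away from $0$ and $\infty$, with the following property. Let $\beta$ and $g$ range over fixed compact subsets of $(0,\infty)$, and suppose
\[
\|x\|\le2N^{-5},\qquad\hat x(1)=N^{-8}\beta,\qquad\|e\|\le\Gamma^{-2N}\text{ for every forcing}.
\]
For large $N$, the return chain and \eqref{eq:loop} have a solution that depends continuously on $x$, $g$ and the forcings. Uniformly in these data, all its signals have norm $O(N^{-2})$, and
\begin{equation}\label{eq:trip}
\|v_8\|=O(N^{-6}),\qquad
\hat v_8(1)=N^{-8}Z_N(1+d_1/g)^{-8}\beta^{2m_0+1}\big(1+o(1)\big).
\end{equation}
\end{lemma}
\begin{proof}
Call a quantity \emph{negligible} if it decays exponentially in $N$. For large $N$ we have $h^L\ge b^{-N}$, and so
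\begin{equation}\label{eq:forc}
\kappa^N\|e\|_{h^L}\le\kappa^N\|e\|_{b^{-N}}\le\gamma_J^N\|e\|\le\Gamma^{-N}.
\end{equation}
Thus the forcings are negligible in every norm used below. Each stage is solved by the contraction principle, which also gives continuous dependence. For the single equations in \eqref{eq:loop} we use that $\cL+c$, with $c$ real, has an inverse of norm at most $1/(D\nu)$ in every $\|\cdot\|_\varrho$.

\emph{Step 1: size along the return chain.} Use the norm $\max_k\|r_k\|_{h^k}$. The norms at adjacent sites are equivalent, uniformly in $k$. Lemma \ref{le:green} with $\gamma=h^{\langle m\rangle}$ bounds the linear solution by $O(N^{-5})$ and the Green operator by $O(N)$. The remaining terms are at least quadratic. Hence there is a solution within $O(N^{-9})$ of the linear one. In particular,
\begin{equation}\label{eq:fund}
\|r_k\|_{h^k}=O(N^{-5}),\qquad\hat r_k(1)=N^{-8}\beta\chi_k+O(N^{-9}h^k),
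\end{equation}
where $\chi_k$ refers to $m=1$.

\emph{Step 2: harmonics at its exit.} In this step write $H=H_1^r$. For $1\le m\le m_0+1$, the numbers $X_k(m):=\hat r_k(m)H^{-mk}$ are bounded. In the lossless half of the chain, \eqref{eq:chain} and \eqref{eq:rule} give
\begin{equation}\label{eq:X}
(p+q+d_m)X_k(m)-pH^{-m}X_{k-1}(m)-qH^mX_{k+1}(m)=\mathcal P_m+\text{negligible},
\end{equation}
with the end condition $H^mX_{L+1}(m)=X_L(m)$. Here $\mathcal P_1=0$, and $\mathcal P_m$ is a fixed polynomial in $X_{k-1}(l)$, $X_k(l)$, $X_{k+1}(l)$ for $l<m$. It is homogeneous of degree $m$ when $X(l)$ is given degree $l$.

Drop the error in \eqref{eq:X} and extend the equation to all integers $k\le L$. This problem has a bounded solution $X^\infty_{L-k}(m)$, with $X^\infty$ independent of $N$, which we build by induction on $m$. For $m=1$ take $\chi_kH^{-k}$. For $m\ge2$, the characteristic roots $H^r_m/H^m$ and $\tilde H_m^r/H^m$ lie on opposite sides of the unit circle, by \eqref{eq:gapr}. So there is a bounded particular solution. The mode with the larger root is bounded for $k\le L$. Adding a multiple of it meets the end condition, because $\tilde H_m^r\ne1$.

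Let $k_m=\lceil(1-2^{-m-1})L\rceil$ and $\beta_*=\hat r_{k_1}(1)/\chi_{k_1}$. By \eqref{eq:fund}, $\beta_*=N^{-8}\beta(1+o(1))$. We claim that
\[
X_k(m)-\beta_*^mX^\infty_{L-k}(m)\quad\text{is negligible for }k\ge k_m .
\]
For $m=1$, the difference vanishes at $k_1$ and solves the linear recurrence with a negligible source. Lemma \ref{le:green} on $[k_1,L]$ gives the claim. For $m\ge2$, induction and homogeneity show that the difference has a negligible source for $k>k_{m-1}$. Its value at $k_{m-1}$ is bounded. By Lemma \ref{le:green} and \eqref{eq:gapr}, that value contributes $O(\alpha^{k-k_{m-1}})$. This proves the claim.

Put $z_*=\beta_*H^L$. Since $\beta_*$ is only polynomially small,
\begin{equation}\label{eq:exit}
\hat r_L(m)=z_*^m\big(X_0^\infty(m)+o(1)\big)\quad(1\le m\le m_0+1),\qquad X_0^\infty(1)=1+c^r_1\ne0 .
\end{equation}

\emph{Step 3: both tones are present.} Equation \eqref{eq:div} has a solution with $\|w\|_{h^L}$ negligible and $\|y\|_{h^L}=O(N^{-5})$. Let $X(z)=\sum_{m=1}^{m_0+1}X_0^\infty(m)z^m$. Define formal series $Y=\sum_{m\ge1}Y_mz^m$ and $W=\sum_{m\ge1}W_mz^m$ by
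\[
\sum_md_mY_mz^m=g_1\sin(X-Y)-g_2\sin Y,\qquad W=F_\varepsilon(Y).
\]
This is a triangular recursion with diagonal entries $d_m+g_1+g_2$. By \eqref{eq:rule}, \eqref{eq:exit} and induction on $m$,
\[
\hat y(m)=z_*^m(Y_m+o(1)),\qquad\widehat{F_\varepsilon(y)}(m)=z_*^m(W_m+o(1))\qquad(1\le m\le m_0+1).
\]

Each $W_m$ is a rational function of $(g_1,g_2)$, and we check that it is not identically zero. Put $g_1=t\mu$ and $g_2=t(1-\mu)$, and let $t\to\infty$. Then $Y$ converges coefficientwise to the solution of
\[
\tan Y=\frac{\mu\sin X}{1+\mu(\cos X-1)} .
\]
Next replace $z$ by $z/(\mu X_0^\infty(1))$ and let $\mu\to\infty$. Then $\tan Y\to z$, and so
\[
W\to\frac{z+\varepsilon}{\sqrt{1+z^2}}-\varepsilon .
\]
Every coefficient of positive degree in this series is nonzero. We may therefore fix $g_1,g_2\in(0,B/3)$ with $W_{m_0}W_{m_0+1}\ne0$.

By \eqref{eq:tap1} and \eqref{eq:forc}, $N^2\kappa^Nu_0-\cL^{-1}F_\varepsilon(y)$ is negligible in $\|\cdot\|_{h^L}$. Since $z_*=\beta\,\Xi\,b^{-N}(1+o(1))$, we obtain
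\begin{equation}\label{eq:u0}
\hat u_0(m)=N^{-2}\gamma_m^{-N}(\beta\Xi)^m\big(W_m/d_m+o(1)\big)\qquad(m=m_0,\,m_0+1).
\end{equation}

\emph{Step 4: the amplifier.} At site $k$ use the norm
\[
|\xi|_k:=\sum_m|\hat\xi(m)|\gamma_m^{N-k}=\kappa^{N-k}\|\xi\|_{b^{k-N}} .
\]
From $h^Lb^N\le N^8$ we get $|u_0|_0=O(N^{8J})$. Lemma \ref{le:green} applies with $\gamma=\gamma_m$, because $\gamma_m<\Gamma<|\tilde H_m^a|$. By \eqref{eq:gapa} and \eqref{eq:u0}, the linear solution has size $O(N^{-2}+N^{8J}\alpha^k)$ at site $k$.

Whenever $\kappa^{k-N}|\xi|_k\le1$, submultiplicativity gives
\[
|\sin\xi-\xi|_k\le C\kappa^{2(k-N)}|\xi|_k^3,
\]
together with the corresponding Lipschitz bound. The product $\kappa^{k-N}\alpha^k$ is negligible, uniformly for $0\le k\le N$. So on the ball of radius $N^{-2}$ about the linear solution, the nonlinear terms have size $O(N^{-6})$ and Lipschitz constant $O(N^{-4})$. The Green operator has norm $O(N)$. Hence there is a solution within $O(N^{-5})$ of the linear one, and $\|u_k\|\le\kappa^{k-N}|u_k|_k=O(N^{-2})$.

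At the exit, $|\cdot|_N=\|\cdot\|$. For $m=m_0,m_0+1$ we find
\[
\hat u_N(m)=N^{-2}U_m\beta^m(1+o(1)),\qquad
U_m:=\frac{W_m}{d_m}\,\Xi^m(1+c_m^a)\Big(\frac{H_m^a}{\gamma_m}\Big)^N .
\]
The moduli $|U_m|$ are bounded away from $0$ and $\infty$. All harmonics of $u_N$ other than $\pm m_0$ and $\pm(m_0+1)$ have total norm $O(N^{-5})$.

\emph{Step 5: the beat.} Equation \eqref{eq:tap2} gives $\|v_0\|=O(N^{-6})$. Since $F_\varepsilon(\xi)=\xi-\varepsilon\xi^2/2+O(\xi^3)$,
\[
d_1\hat v_0(1)=N^{-4}\Big(-\varepsilon\,\hat u_N(m_0+1)\overline{\hat u_N(m_0)}+O(N^{-5})\Big).
\]
Each equation \eqref{eq:shift} preserves the bound $O(N^{-6})$. It multiplies the first harmonic by $(1+d_1/g)^{-1}$, up to an error $O(N^{-18})$. This proves \eqref{eq:trip} with $Z_N=-\varepsilon U_{m_0+1}\overline{U_{m_0}}/d_1$.
\end{proof}

\subsection{Closing the Loop}
\begin{proof}[Proof of Theorem \ref{th:large}, part 2)]
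\emph{Step 1: the network.} Join the nodes
\[
r_1,\dots,r_L,\ y,\ u_0,\dots,u_N,\ v_0,\dots,v_8
\]
in a ring, in this order, and attach $w$ upstream of $y$. The links of the two chains have the loss ratios and angles fixed above. The links into $u_0$ and $v_0$ have loss ratio $\varepsilon$ and angle zero. All other links are lossless and have angle zero. The angles around the ring add up to zero, so they define a vector $\theta^*$.

Node $i$ is a group of $n_i$ identical machines that move together. A link of total susceptance $B_{ij}$ joins every machine of group $i$ to every machine of group $j$ by a line of susceptance $B_{ij}/(n_in_j)$. The coefficient of $F$ in the equation of node $i$, which we call its gain, is then $a_{ij}(\theta^*)/n_i$.

For a link from $j$ to $i$, choose $B_{ij}$ so that the gain at $i$ has the value prescribed in \eqref{eq:chain} or \eqref{eq:loop}. The backward gain at $j$ equals this value times $n_i/(n_jR_{ij})$. Here $R_{ij}=R$ on the lossy half of the return chain, and $R_{ij}=1$ elsewhere.

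The chains therefore require $n_i/n_j=R_{ij}R^{-1/4}$ on the inner links of the return chain, and $n_i/n_j=\Gamma^{-2}$ on those of the amplifier. The product of these ratios is $R^{(L-1)/4}\Gamma^{-2(N-1)}$. The ring has 13 other links. Give each of them the ratio $\eta_N$ defined by
\[
\eta_N^{13}\,R^{(L-1)/4}\,\Gamma^{-2(N-1)}=1 ,
\]
so that the ratios are consistent around the ring. By \eqref{eq:budget} and \eqref{eq:L}, $\eta_N\le\Gamma^{-3N}$ for large $N$. Also let $n_y/n_w=\eta_N$.

Multiply the resulting positive numbers $n_i$ by a large common factor and round them to integers. Every backward gain is then within $O(\Gamma^{-3N})$ of its value in \eqref{eq:chain} and \eqref{eq:loop}, where that value is zero outside the chains. The $n_i$ do not depend on $g$. For $g\le B/2$ and large $N$, the total susceptance at each machine is less than $B$, by the choice of the gains. So the network belongs to $\cN$.

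Modulo constants, its equations are those of Lemma \ref{le:trip} with $x=v_8$. The forcings are the terms produced by the errors in the backward gains. They depend continuously on $g$ and on the signals, and they have norm $O(\Gamma^{-3N})$ when the signals are bounded.

\emph{Step 2: the periodic solution.} The lag $\varphi=8\arg(g+d_1)$ decreases strictly with $g$. It equals $4\pi$ at $g=M\nu^2$, and by \eqref{eq:budget} it is below $\pi$ at $g=B/2$. We use $\varphi\in[\pi,4\pi]$ as the parameter in place of $g$. Choose $\varphi_N\in[3\pi/2,7\pi/2]$ congruent to $\arg Z_N$ modulo $2\pi$. Choose $C_0$, independent of $N$ and $\varphi$, such that
\[
C_0^{-1}\le Z(\varphi):=|Z_N|\,|1+d_1/g|^{-8}\le C_0 .
\]
Consider the closed convex set of data $(x^\perp,\beta,\varphi,e)$ with
\[
\|x^\perp\|\le N^{-5},\quad(2C_0)^{-1/(2m_0)}\le\beta\le(2C_0)^{1/(2m_0)},\quad\pi\le\varphi\le4\pi,\quad\|e\|\le\Gamma^{-2N},
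\]
where the signal $x^\perp$ has no harmonics $\pm1$. Apply Lemma \ref{le:trip} to $x=2N^{-8}\beta\cos\nu t+x^\perp$, and let $\Theta$ denote the factor $1+o(1)$ in \eqref{eq:trip}. Define new data as follows:
\begin{itemize}
\item $x^\perp$ is $v_8$ with its harmonics $\pm1$ removed;
\item $\beta$ is $(Z(\varphi)|\Theta|)^{-1/(2m_0)}$, and $\varphi$ is $\varphi_N+\arg\Theta$;
\item $e$ consists of the forcings from Step 1, evaluated on the computed signals.
\end{itemize}
For large $N$ this is a continuous map of the set into itself. Its image is relatively compact, because every computed signal $\xi$ has $\|\cL\xi\|$ bounded and $|d_m|\to\infty$. Schauder's theorem gives a fixed point.

At the fixed point, \eqref{eq:trip} reads $\hat v_8(1)=N^{-8}\beta$. Hence $v_8=x$, and the network equations hold modulo constants. Take $\zeta=0$ and choose the set points so that the means agree as well. Then $\theta^*+\xi$ is a $C^2$ periodic solution of \eqref{eq:model}. Its angle deviations are $O(N^{-2})$, so it stays in $\cS$. Its frequencies are also $O(N^{-2})$, since $\|\dot\xi\|\le\|\cL\xi\|/D$. The signal $u_N-v_0$ has a nonzero harmonic $m_0$, so the frequencies do not synchronize.

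\emph{Step 3: the synchronous state.} Keep these set points. We seek a solution $\theta^*+\xi+\omega_st\mathbf 1$ with $\xi$ constant and $\xi_w=0$. Writing $g_{ij}$ for the actual gains, the equations are
\begin{equation}\label{eq:static}
\sum_{j\sim i}g_{ij}\big(F(\xi_j-\xi_i)-\bar F_{ij}\big)-D\omega_s=0 ,
\end{equation}
where $\bar F_{ij}=O(N^{-2})$ is the mean of the same function $F$ along the periodic solution. Number the ring nodes $0,1,2,\dots$ downstream from $y$, and consider the box
\[
|\xi_i|\le(C_1N+i)N^{-3/2},\qquad|\omega_s|\le\Gamma^{-2N}.
\]
All differences in this box are $O(N^{-1/2})$, so every $F$ is increasing there. On the upper face for $\xi_i$, we may therefore bound the left side of the $i$th equation by moving its neighbors to their upper limits.

At a ring node other than $y$, the upstream gain exceeds the downstream gain by at least a fixed factor greater than one, and it is at least $N^{-2}\Gamma^{-N}$. The left side is thus at most $-cN^{-7/2}\Gamma^{-N}+D\Gamma^{-2N}<0$, for some $c>0$. At $y$, the link to $w$ dominates if the constant $C_1$ is large, so the left side is again negative. The signs are reversed on the lower faces. At $w$, the sum in \eqref{eq:static} is $O(\Gamma^{-3N})$, so the left side has opposite signs at $\omega_s=\pm\Gamma^{-2N}$.

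The Poincar\'e--Miranda theorem gives a solution in the box. It lies in $\cS$, and its line angles and frequencies are within $O(N^{-1/2})$ of those of the periodic solution. Taking $N$ large completes the proof.
\end{proof}

\begin{remark}
The periodic solution also exists under weak integral action. A common gain $K_i=K$ replaces $d_m$ by $d_m+K$. Once $\nu$ is fixed, the relations \eqref{eq:gap} and \eqref{eq:budget} persist for small $K$, with $\kappa$, $b$ and $h$ recomputed. The lag equals $4\pi$ at $g=M\nu^2-K$. Lemma \ref{le:trip} and Steps 1 and 2 then apply unchanged. So the lower bound on the gains in Theorem \ref{th:pi} cannot be replaced by $K_i>0$.
\end{remark}

\section{Illustrative Example}\label{sec:example}
Consider identical 60 Hz units with inertia constant 5 s, so that $M=10/377$ when frequency is measured in rad/s. Let each unit have total line susceptance at most $B=2$ p.u. Take $R/X\le0.1$ and $\vartheta=30^\circ$. Then $\Sigma\approx0.0029$. Table \ref{tab:1} lists the resulting thresholds as per-unit damping $377D$.

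\begin{table}[h]
\centering
\caption{Damping thresholds over all networks of these units, rounded.}
\label{tab:1}
\begin{tabular}{l|l|r}
\hline
Guarantee&Source&$377D$\\
\hline
Property S, sufficient&\cite{gs1}&123\\
Property S, sufficient, and necessary to within $0.1\%$&Proposition \ref{pr:sharp}&6.6\\
Property L with $K_i>\Sigma$, sufficient&Theorem \ref{th:pi}&6.6\\
Property L with $K_i=0$, necessary&Theorem \ref{th:large}, part 2)&123\\
Property L with $K_i=0$, sufficient&Theorem \ref{th:large}, part 1)&174\\
\hline
\end{tabular}
\end{table}

An instantaneous $5\%$ frequency droop, as in a virtual synchronous machine, corresponds to $377D=20$. This is far below what the earlier bus-wise certificate requires. By Theorem \ref{th:small}, it is nevertheless enough to make every safe operating point of every such network stable. By Theorem \ref{th:large}, it does not exclude sustained oscillations in the safe region. By Theorem \ref{th:pi}, they are excluded once every unit has an integral regulator with time constant $D/K_i$ below 18 s.

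\section{Concluding Remarks}\label{sec:end}
For swing networks with constant voltage magnitudes and damping at every bus, damping of the order of $R/X$ makes every safe operating point stable, whatever the size of the grid. With integral gains of the order of $(R/X)^2$, the same damping gives augmented synchronization of every solution that stays safe. Without integral action, any size-independent guarantee for identical machines needs $D^2\ge2MB$ as soon as losses are allowed. The regulators that make the final equilibrium depend on the initial state, which motivated \cite{yang}, can therefore also restore a uniform guarantee in lightly damped lossy grids.

Three questions remain open. We have not located the large-signal threshold between $2MB$ and $4MB\sqrt{1+\varepsilon^2}$. We do not know the size of the smallest network with Property S but not Property L, or whether the gap persists on planar graphs of bounded degree. Finally, the positive results use the signs of the synchronizing coefficients, and do not cover voltage dynamics.

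\end{document}
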